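# A MARTINGALE PROOF OF CONSISTENCY OF THE KERNEL SMOOTHER FOR QUALITATIVE DATA

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Rafajłowicz's theorem on strong pointwise consistency of a kernel smoother of yes/no observations is reconsidered. As printed, it is false for some irregular kernels. It is proved here, under a weaker bandwidth condition, provided that either the kernel is continuous almost everywhere or $\liminf Nh_N^d/\log N>0$. The proof rests on the fact that a nonnegative martingale is a.s. bounded. Counterexamples show that in dimension one, for strictly decreasing bandwidths, the second condition is necessary if all bounded kernels are to be admitted. The accompanying convergence rate also fails for some kernels. It is proved under an integral Hölder condition, which covers kernels of bounded variation.

Mathematics Subject Classification: 62G05, 62G07, 60F15.
Keywords: qualitative observations, kernel smoother, strong consistency, nonnegative martingale.

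## 1. Introduction

The purpose of this note is to give a short proof of the main result of Rafajłowicz [8, Thm. 3]. That result concerns a function $G$ which is observed only through comparisons with random levels. It asserts that a kernel smoother built from the $N$ positive answers converges a.s. at almost every point where $G>0$, whenever the kernel is bounded and decays fast enough, and the bandwidths satisfy

$$h_N\to0,\qquad \sqrt{Nh_N}\big/\log\log N\to\infty. \tag{1}$$

**In this literal form the assertion is false.** In Section 4 we construct a bounded, symmetric, compactly supported kernel for which it fails with $h_N=(\log\log N)^3/N$. We therefore prove it with one added hypothesis, which may be either of the following ($d$ is the dimension):

(i) the kernel is continuous almost everywhere;

(ii) $\liminf Nh_N^d/\log N>0$.

Condition (i) holds for every piecewise continuous kernel, including the one used in [8], and it places no further restriction on the bandwidths. Condition (ii) places no further restriction on the kernel. For $d=1$ and strictly decreasing bandwidths it cannot be weakened. In both cases (1) is relaxed to $h_N\to0$ and $Nh_N^d/\log\log N\to\infty$.

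The rate in [8, Thm. 4] needs a correction too. We prove it for kernels satisfying the Hölder condition (13), and show that it can fail without such a restriction.

**Assumptions.** Let $D\subset\mathbb R^d$ be an interval of unit volume.

G1) $G$ is measurable, vanishes outside $D$, and $0\le G\le M$ for a known constant $M$.

G2) $C_G=\int G>0$.

G3) The pairs $(X_i,W_i)$, $i\ge1$, are independent and uniform on $D\times[0,M]$. We observe $X_i$ and $Z_i=\mathbf 1\{W_i\le G(X_i)\}$.

The model of [8] has $d=1$, although its Theorem 3 mentions general $d$. For $d>1$ we use the usual factor $h^d$, both in the estimator and in the bandwidth condition.

**Motivations and earlier work.** The argument in [8] applies a law of the iterated logarithm (LIL) for randomly indexed i.i.d. sums. However, the summands in [8, (14)] change with $h$. They form a triangular array, to which that law does not apply.

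For density estimates, the threshold $\log\log N$ goes back to Deheuvels [2]. The closest earlier work is that of Devroye and Penrod [4], who extended his results and allowed data-dependent bandwidths. Their hypotheses, quoted here from memory, include a Riemann integrable kernel of compact support. Thus the conclusion in case (i) is essentially known, and our contribution there is the proof. Case (ii) is a classical consequence of Bernstein's inequality when $Nh_N^d/\log N\to\infty$. Pointwise rates were obtained by Hall [6] and, uniformly in the bandwidth, by Dony and Einmahl [5], who use moment bounds for empirical processes.

The customary route to the threshold $\log\log N$ divides the sample sizes into geometric blocks, bounds the largest deviation over each block and over the bandwidths, and sums the resulting probabilities. The proof below needs no blocks, tail estimates, LIL or empirical process theory. One martingale treats all sample sizes at once, and the iterated logarithm appears as the logarithm of the position of $h_N$ in a geometric sequence.

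The martingale comes from the method of mixtures of Ville [10] and Robbins [9]; see also Darling and Robbins [1] and the modern account [7]. Here we mix over bandwidths. Enclosing the kernel between two functions is the familiar bracketing device from proofs of Glivenko–Cantelli theorems.

## 2. Kernel smoother and the accepted sample

Fix $\lambda>0$, and let $\mathcal L$ be the class of measurable functions $L$ on $\mathbb R^d$ with $|L(u)|\le \mathrm{const}\cdot(1+|u|)^{-d-\lambda}$. Throughout, the kernel satisfies

$$K\in\mathcal L,\qquad K\ge0,\qquad \int K=1, \tag{2}$$

and we put $B=\sup K$. In [8] it is also assumed that

$$\int uK(u)\,du=0,\qquad \sigma_K^2=\int u^2K(u)\,du<\infty. \tag{3}$$

We need (3) only for the rate.

**Estimation method.** Let $N=N(n)=Z_1+\dots+Z_n$. Denote by $\xi_1,\xi_2,\dots$ the points $X_i$ with $Z_i=1$, in order of appearance. For a sequence of numbers $h_N>0$, the estimators of $g=G/C_G$ and of $G$ are

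$$\hat g_N(x)=\frac1{Nh_N^d}\sum_{i=1}^N K\Big(\frac{x-\xi_i}{h_N}\Big),\qquad \hat G(x)=\frac{MN}{n}\,\hat g_N(x). \tag{4}$$

**Background of the method.** The randomness of $N$ is handled by von Neumann's rejection principle (see [3]). Put $p=C_G/M$.

**Theorem 1.** *Under G1)–G3), the variables $\xi_1,\xi_2,\dots$ are i.i.d. with density $g$, and $N(n)/n\to p$ a.s.*

*Proof.* We have $P(Z_1=1,\ X_1\in A)=p\int_Ag$. The law of large numbers gives the second assertion. Summing over the numbers of rejections between successive acceptances gives the first:

$$P(\xi_1\in A_1,\dots,\xi_m\in A_m)=\prod_{i=1}^m\sum_{j\ge0}(1-p)^j\,p\int_{A_i}g=\prod_{i=1}^m\int_{A_i}g.\qquad\square$$

Almost surely, $N(n)$ increases through all positive integers. Hence an a.s. limit statement about $\hat g_{N(n)}$ is equivalent to the same statement about the sequence $\hat g_1,\hat g_2,\dots$, and we may treat $N$ as an ordinary index.

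We use one fact from analysis, the theorem on approximate identities [11, Thm. 9.13]. If $g\in L_1(\mathbb R^d)$ and $L\in\mathcal L$, then at every Lebesgue point $x$ of $g$, hence almost everywhere,

$$\int L(u)\,g(x-tu)\,du\longrightarrow g(x)\int L\qquad(t\downarrow0). \tag{5}$$

Under G1), where $g$ is bounded, this follows from the definition of a Lebesgue point by truncating $L$ to a large ball.

## 3. Strong pointwise consistency and the rate of convergence

**An inequality for all sample sizes.**

**Theorem 2.** *Let $\xi_1,\xi_2,\dots$ be any i.i.d. sequence, and let $f_1,f_2,\dots$ be bounded measurable functions. There is an a.s. finite random variable $C$ such that, for all $N,k\ge1$,*

$$\sum_{i=1}^Nf_k(\xi_i)\le N\,E\big(e^{f_k(\xi_1)}-1\big)+2\log k+C. \tag{6}$$

*Proof.* The sequence

$$U_N=\sum_{k\ge1}\frac1{k^2}\prod_{i=1}^N\frac{e^{f_k(\xi_i)}}{Ee^{f_k(\xi_1)}}$$

is a nonnegative martingale with mean $\pi^2/6$, so $e^C=\sup_NU_N$ is a.s. finite. Each term of the series is at most $e^C$. Take logarithms and use $\log y\le y-1$. $\square$

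**Consistency.** Fix a Lebesgue point $x$ of $g$ and assume

$$h_N\to0,\qquad Nh_N^d/\log\log N\to\infty. \tag{7}$$

Write

$$A_N(L,t)=\frac1{Nt^d}\sum_{i=1}^NL\Big(\frac{x-\xi_i}t\Big),$$

so that $\hat g_N(x)=A_N(K,h_N)$. Let $L\in\mathcal L$, and let $t_k\to0$ be positive numbers. Apply (6) to $f_k(y)=L((x-y)/t_k)$, divide by $Nt_k^d$, and use (5) for $e^L-1\in\mathcal L$. Almost surely, for every choice of $k=k(N)\to\infty$,

$$\limsup_N A_N(L,t_k)\le g(x)\int(e^L-1)+\limsup_N\frac{2\log k}{Nt_k^d}. \tag{8}$$

*Case (i).* Fix $0<\delta\le1/2$. For $u\ne0$, let $K^+(u)$ and $K^-(u)$ be the supremum and the infimum of $K$ over the ball $\{v:|v-u|<\delta|u|\}$, and put $K^\pm(0)=K(0)$. These functions are semicontinuous off the origin, hence measurable. They belong to $\mathcal L$ with a constant independent of $\delta$.

Take $t_k=(1-\delta)^k$ and, for large $N$, define $k=k(N)$ by $t_k\le h_N<t_{k-1}$. Since $1-\delta<t_k/h_N\le1$,

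$$(1-\delta)^dA_N(K^-,t_k)\le\hat g_N(x)\le A_N(K^+,t_k). \tag{9}$$

Eventually $h_N^d\ge1/N$, so $k=O(\log N)$. By (7), the last term in (8) is then zero. Taking $L=\delta K^+$ and $L=-\delta K^-$ in (8), we get a.s.

$$(1-\delta)^d g(x)\int\frac{1-e^{-\delta K^-}}\delta\le\liminf_N\hat g_N(x)\le\limsup_N\hat g_N(x)\le g(x)\int\frac{e^{\delta K^+}-1}\delta. \tag{10}$$

Let $\delta\to0$ along a sequence. Both integrands tend to $K$ at every continuity point of $K$, and both are dominated by a fixed member of $\mathcal L$. Hence $\hat g_N(x)\to g(x)\int K=g(x)$ a.s.

*Case (ii).* Suppose that $Nh_N^d\ge c\log N$ for some $c>0$ and all large $N$. Let $K_0$ be continuous and compactly supported, with $0\le K_0\le B$. The preceding argument gives $A_N(K_0,h_N)\to g(x)\int K_0$ a.s. Use (8) with $t_k=h_k$, $k=N$ and $L=a|K-K_0|$, where $a>0$. Since $e^L-1\le e^{aB}L$, we obtain

$$\limsup_N|\hat g_N(x)-g(x)|\le g(x)(1+e^{aB})\int|K-K_0|+\frac2{ac}\qquad\text{a.s.} \tag{11}$$

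The right side is made arbitrarily small by first taking $a$ large and then $K_0$ close to $K$ in $L_1$.

Finally, (4) gives

$$\hat G(x)-G(x)=C_G\big(\hat g_N(x)-g(x)\big)+M\Big(\frac Nn-p\Big)\hat g_N(x). \tag{12}$$

Together with Theorem 1, this completes the proof of the main result.

**Theorem 3.** *Assume G1)–G3), (2) and (7). Suppose that either $K$ is continuous almost everywhere or $\liminf Nh_N^d/\log N>0$. Then at every Lebesgue point $x$ of $g$, and so at almost every $x$,*

$$\hat g_N(x)\to g(x)\quad\text{and}\quad\hat G(x)\to G(x)\qquad\text{a.s. as }n\to\infty.$$

**Remark 1.** Boundedness of $g$ was not used. The assertion about $\hat g_N$ therefore holds for an i.i.d. sample from any density $g\in L_1(\mathbb R^d)$. In case (i) the exceptional event does not depend on the bandwidths, so they may be chosen from the data, provided that (7) holds a.s.

**Convergence rate.** Let $d=1$. Assume (3) and, for some $\alpha>0$,

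$$\int|K(su)-K(u)|\,du=O\big((s-1)^\alpha\big)\qquad(s\downarrow1). \tag{13}$$

If $K$ has finite total variation $V$, then splitting the integral at $|u|=T$ bounds it by $2VT(s-1)+2\sigma_K^2/T^2$. The choice $T=(s-1)^{-1/3}$ gives (13) with $\alpha=2/3$.

Let $g\in C^2(D)$, and let $x$ be an interior point of $D$. Write $h=h_N$, and suppose that $N^{-1}\le h\le N^{-\gamma}$ for some $\gamma>0$ and all large $N$. By Taylor's formula and boundedness of $g$, we have $|g(x-v)-g(x)+vg'(x)|\le\mathrm{const}\cdot v^2$ for all real $v$. Thus (3) gives

$$\int K(u)\,g(x-hu)\,du-g(x)=O(h^2). \tag{14}$$

Put $\Delta_N(f)=\big|\sum_{i\le N}(f(\xi_i)-Ef(\xi_1))\big|$. If $a_k>0$ and $|a_kf_k|\le1$, apply (6) to $\pm a_kf_k$ and use $e^y-1\le y+y^2$ for $|y|\le1$. Almost surely, for all $N$ and $k$,

$$\Delta_N(f_k)\le a_kN\,Ef_k^2(\xi_1)+\frac{2\log k+C}{a_k}. \tag{15}$$

We now make one chaining step. Let $\beta=\alpha/(1+\alpha)$ and $t_k=\exp(-k^\beta)$. For large $N$, define $k=k(N)$ by $t_{k+1}<h\le t_k$. Then $k^\beta$ is of exact order $\log N$, and $s=t_k/h$ satisfies

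$$s-1=O(k^{\beta-1}),\qquad (s-1)^\alpha=O(k^{-\beta})=O(1/\log N).$$

Put $\varphi_t(y)=K((x-y)/t)$ and $\psi_N=\varphi_{h_N}-\varphi_{t_{k(N)}}$. Since $K$ and $g$ are bounded, (2) and (13) yield

$$E\varphi_{t_k}^2(\xi_1)=O(h),\qquad E\psi_N^2(\xi_1)=O(h/\log N).$$

Apply (15) to the sequence $(\varphi_{t_k})_k$ with $a_k=t_k^2/B$. Apply it also to the sequence $(\psi_N)_N$ with $a_N=h_N^2\log N\to0$, omitting finitely many terms. Almost surely,

$$\Delta_N(\varphi_{t_k})=O\big(Nh^3+h^{-2}\log\log N\big),\qquad \Delta_N(\psi_N)=O\big(Nh^3+h^{-2}\big).$$

Adding these bounds, dividing by $Nh$ and using (14), we get

$$|\hat g_N(x)-g(x)|=O\Big(h_N^2+\frac{\log\log N}{Nh_N^3}\Big)\qquad\text{a.s.} \tag{16}$$

For large $N$ the expression in parentheses is at least $N^{-2/5}$. Next, (15) for the sequence $(Z_i)$, with $f_k(z)=z$, $a_k=k^{-1/2}$ and $k=n$, gives $N/n-p=O(n^{-1/2}\log n)=O(N^{-2/5})$ a.s. In view of (12), we have proved the following.

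**Theorem 4.** *Let $d=1$. Assume G1)–G3), (2), (3), (13) and $g\in C^2(D)$. Let $N^{-1}\le h_N\le N^{-\gamma}$ for some $\gamma>0$ and all large $N$. Then (16) holds at every interior point $x$ of $D$, and the same bound holds for $|\hat G(x)-G(x)|$. In particular, if for large $N$*

$$c_1\le h_NN^{1/5}(\log\log N)^{-2/5}\le c_2,\qquad 0<c_1\le c_2<\infty, \tag{17}$$

*then both errors are $O\big(N^{-2/5}(\log\log N)^{4/5}\big)$ a.s.*

The last assertion is the rate stated in [8]. For $h_N=(\log\log N/N)^{1/5}$, (16) gives the smaller order $(\log\log N/N)^{2/5}$, familiar from [5], [6].

## 4. Irregular kernels — counterexamples

This section shows why hypotheses had to be added. It is not used in the proofs above. Let $d=1$, assume G1)–G3), and let $h_N$ decrease strictly to zero. Finitely many initial terms are immaterial.

**A random kernel.** Draw $x$ from the density $g$, independently of the sample. The numbers $u_{iN}=|x-\xi_i|/h_N$ are a.s. all distinct. Put $\delta_k=3^{-k}$, and let $r_k\ge k$ be integers, to be specified in the examples.

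For each $k\ge1$, fix a nonrandom partition of $[0,1)$ into equal cells of length at most $r_k^{-3}$. Take it so fine that the event

$$\Omega_k=\{\text{no cell contains two of the }u_{iN}\text{ with }i,N\le2r_k\}$$

has probability at least $1-1/k$. At stage $k$, delete each cell of the $k$-th partition with probability $\delta_k$. All deletions are independent of each other, of $x$ and of the sample. This is a version of the usual random Cantor set construction.

Let $F$ be the set which survives all stages, and let $|F|$ be its measure. Then $E|F|\ge1-\sum\delta_k=1/2$, so $P(|F|>0)>0$. When $|F|>0$, the kernel

$$K(u)=\frac{\mathbf 1_F(|u|)}{2|F|}$$

satisfies (2) and (3). For this kernel,

$$\hat g_N(x)=\frac{S_N}{2Nh_N|F|},\qquad S_N=\#\{i\le N:u_{iN}\in F\}. \tag{18}$$

Fix $k$ and write $r=r_k$, $\delta=\delta_k$. Condition on $x$, on the sample, and on all stages other than $k$. Let $F'$ be the set which survives those stages. On $\Omega_k$, the variables $S_N$, $r<N\le2r$, are conditionally independent, with laws

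$$\mathrm{Bin}(m_N,1-\delta),\qquad m_N=\#\{i\le N:u_{iN}\in F'\}. \tag{19}$$

EXAMPLE 1. Suppose that $\liminf Nh_N/\log N=0$. Each $m_N$ in (19) is at most $T=\#\{i\le2r:|x-\xi_i|<h_r\}$, and $ET\le4rh_r\sup g$. By Markov's inequality we can choose $r=r_k$ so that $\delta^T\ge r^{-1/2}$ with probability at least $1-1/k$.

When this event and $\Omega_k$ occur, each of the $r$ variables $S_N$ vanishes with conditional probability at least $r^{-1/2}$. Hence

$$P(S_N\ne0\text{ for all }r<N\le2r)\le2/k+e^{-\sqrt r}\longrightarrow0\qquad(k\to\infty).$$

By Fatou's lemma, a.s. $S_N=0$ for infinitely many $N$.

EXAMPLE 2. Suppose instead that (17) holds, and put $y=r^{2/5}(\log r)^{1/3}$. We claim that, for fixed $\delta$ and all large $r$,

$$P\big(|\mathrm{Bin}(m,1-\delta)-b|\ge y\big)\ge r^{-2/3}\qquad\text{whenever }m\le2r,\ b\ge r^{4/5}. \tag{20}$$

If $m\le r^{4/5}/2$, the probability equals one. Otherwise take an integer $j$ whose distance from $m(1-\delta)$ lies in $[y,y+1]$, on the side away from $b$. Then $|j-b|\ge y$, and $0<j<m$ for large $r$. The standard lower bound from Stirling's formula gives

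$$P\big(\mathrm{Bin}(m,1-\delta)=j\big)\ge\frac1{\sqrt{2m}}\exp\Big(-\frac{(y+1)^2}{m\delta(1-\delta)}\Big)\ge\frac1{2\sqrt r}\,e^{-O((\log r)^{2/3})}.$$

This proves (20). Choose $r=r_k$ so that it holds.

Put $b_N=2Nh_Ng(x)(1-\delta)|F'|$, which is fixed by the conditioning. Let $\Gamma_k$ be the event that $b_N\ge r^{4/5}$ for all $r<N\le2r$. Almost surely on $\{|F|>0\}$, it occurs for all large $k$, because $|F'|\ge|F|$, $g(x)>0$ and $Nh_N/N^{4/5}\to\infty$. On $\Omega_k\cap\Gamma_k$, by (19) and (20), some $N\in(r,2r]$ has $|S_N-b_N|\ge y$ with conditional probability at least $1-\exp(-r^{1/3})$.

The conditional mean of $|F|$ is $(1-\delta)|F'|$. Its conditional variance is at most the cell length, hence at most $r^{-3}$. By Chebyshev's inequality, $|F|$ is within $1/r$ of that mean with probability at least $1-1/r$. In that case, for large $k$ and all $N\in(r,2r]$,

$$\big|b_N-2Nh_Ng(x)|F|\big|\le4h_r\sup g\le y/2.$$

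By (18) and Fatou's lemma, a.s. on $\{|F|>0\}$ there are infinitely many $k$ for which some $N\in(r_k,2r_k]$ satisfies

$$\frac{|\hat g_N(x)-g(x)|}{h_N^2}\ge\frac y{4Nh_N^3}\ge\mathrm{const}\cdot\frac{(\log r_k)^{1/3}}{(\log\log r_k)^{6/5}}.$$

The right side tends to infinity.

In both examples the deletions are independent of $x$ and of the sample. Fubini's theorem therefore lets us fix one set $F$ of positive measure for which the conclusion holds. This gives the last result.

**Theorem 5.** *Let $d=1$, assume G1)–G3), and let $h_N\to0$ be strictly decreasing for large $N$. In each of the following cases there is a bounded symmetric kernel, supported in $[-1,1]$ and satisfying (2) and (3), such that the stated conclusion holds a.s. at almost every $x$ with $g(x)>0$.*

*a) If $\liminf Nh_N/\log N=0$, then $\hat g_N(x)=0$ for infinitely many $N$.*

*b) If (17) holds, then $\limsup_N|\hat g_N(x)-g(x)|/h_N^2=\infty$.*

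Take, for instance, $G(x)=\sin(2\pi x)/4+1/2$ on $[0,1]$, the function simulated in [8]. Part a) with $h_N=(\log\log N)^3/N$ contradicts [8, Thm. 3] as printed. Part b) with $h_N=N^{-1/5}(\log\log N)^{2/5}$ contradicts [8, Thm. 4] as printed.

Theorems 3 and 5 together show that, for $d=1$ and bandwidths decreasing strictly to zero, strong consistency almost everywhere holds for every kernel satisfying (2) and (3) if and only if $\liminf Nh_N/\log N>0$.
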